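# An Elementary Proof of Williams's Escape Theorem, in Corrected Form

Claude

*Autonomous unpublished manuscript*

Williams (2018) characterizes the escapes of constant gain learning from a self-confirming equilibrium by a control problem, relying on several general large deviation theorems. This paper gives a short direct proof for stable linear models with locally Lipschitz coefficients and an attracting equilibrium. One pathwise estimate reduces the recursion to independent blocks, and elementary inequalities do the rest. The upper bound on the escape probability holds under Williams's tail conditions. The matching lower bound, the escape time, and the most probable paths are obtained for bounded shocks, under continuity conditions on the minimized cost. These last three results are false as originally stated, and examples show why they must be amended.

## 1. INTRODUCTION

In this paper I give a self-contained proof of the main theorem on escape dynamics, Theorem 4.1 of Williams (2018). When agents discount old data, their beliefs usually stay near a self-confirming equilibrium but occasionally move far from it. Sargent (1999) and Cho, Williams, and Sargent (2002) used such escapes to explain recurrent disinflations. The theorem says that a control problem determines how likely an escape is, how long one waits for it, and which path it takes.

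Williams's proof consists of references to Dupuis and Kushner (1989), Kushner and Yin (1997), Dembo and Zeitouni (1998), and Freidlin and Wentzell (1998). A complete argument has to overcome two difficulties. The data are serially dependent, with a law that moves with beliefs. In addition, bounded shocks make the cost function infinite outside a set that also moves with beliefs, so a small change in a path can make its cost infinite.

I handle both difficulties with one estimate. Over a block of $m$ periods, freeze beliefs and restart the state. With bounded shocks, this changes the average update by at most a constant times $1/m$ plus the displacement in beliefs, whatever the shocks. Restarted blocks are independent. Markov's inequality then gives the upper bound, and one exponential tilt per block gives the lower bound. The escape time follows from a union bound and a geometric waiting time. No large deviation theorem is used, not even Cramér's.

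The statement needs repair, because parts 2–4 are false as printed in the January 2018 version. I make the following amendments, and Section 4 gives a counterexample for each.

- The coefficients are locally Lipschitz in beliefs.
- Continuity of the minimized cost is tested from outside the set, rather than from inside.
- The escape time is governed by the problem with no time limit, whose value must also be continuous in the initial belief.
- Escapes concentrate on the set of minimizers, and so on a single path when the minimizer is unique.

The model is otherwise as general as Williams's. In particular, it may be dynamic, and the shocks may be discrete or degenerate.

Section 2 sets out the model. Section 3 states the theorem and the four lemmas behind it. Section 4 contains the examples and discusses earlier work. The proofs of the theorem and lemmas are in the appendix.

## 2. THE MODEL

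### 2.1. The Basic Setup

Beliefs $\theta_n$ lie in an open set $\mathcal T\subset\mathbb R^d$. Together with a state $y_n$, they follow

$$y_{n+1}=A(\theta_n)y_n+\Sigma(\theta_n)W_{n+1},\tag{1}$$

$$\theta_{n+1}=\theta_n+\varepsilon\Psi_n,\qquad \Psi_n=\Psi(\theta_n,y_n,W_{n+1}).\tag{2}$$

The shocks $W_n$ are i.i.d., $y_0$ is fixed, and $\Psi$ is a polynomial of degree at most two in $(y,W)$. The shocks may have a constant coordinate, which allows for intercepts. Under recursive least squares, $\theta$ stacks the regression coefficients $\gamma$ and an invertible moment matrix $R$. Under a stochastic gradient rule, $\theta=\gamma$.

Write $\mathcal F_n=\sigma(W_1,\dots,W_n)$. Let $\theta^\varepsilon(t)$ be the piecewise linear path with $\theta^\varepsilon(n\varepsilon)=\theta_n$, and let $\|\cdot\|_T$ be the uniform norm on $[0,T]$.

### 2.2. Stability and Tails

Let $\bar\Psi(x)$ be the stationary mean of the update when beliefs are held at $x$. The *mean dynamics* are $\dot\theta=\bar\Psi(\theta)$. Beliefs start at a self-confirming equilibrium $\theta_0=\bar\theta$, a zero of $\bar\Psi$.

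**ASSUMPTION 2.1.** *The matrices $A,\Sigma$ and the coefficients of $\Psi$ are locally Lipschitz on $\mathcal T$, and each $A(x)$ has spectral radius less than one. Solutions of the mean dynamics stay in $\mathcal T$ and converge to $\bar\theta$.*

The first two stationary moments of the state are smooth in $(A,\Sigma)$, so $\bar\Psi$ is locally Lipschitz too. For unbounded shocks I use Williams's conditions, namely exponential tails and his Assumption A.2(1b).

**ASSUMPTION 2.2.** *$Ee^{\lambda|W_1|}<\infty$ for some $\lambda>0$. There are $B<\infty$ and $\kappa>1$ such that for all $n$, $\varepsilon$ and $s\ge0$,*
$$P(|\Psi_n|\ge s\mid\theta_0,\dots,\theta_n)\le Be^{-s^\kappa}.$$

## 3. ESCAPE DYNAMICS

### 3.1. Escapes and Their Cost

Fix a horizon $\bar T<\infty$ and a compact set $G\subset\mathcal T$ with $\bar\theta$ in its interior.

**DEFINITION 3.1.** The *escape time* is $\tau^\varepsilon=\varepsilon\inf\{n:\theta_n\notin G\}$, and the *escape event* is $\Gamma^\varepsilon=\{\tau^\varepsilon\le\bar T\}$. An escape is *regular* if there exist $\mu_2>\mu_1>0$ such that $G$ contains the open $\mu_2$-ball about $\bar\theta$, and no $t'<t''\le\bar T$ satisfy both $|\theta^\varepsilon(t')-\bar\theta|>\mu_2$ and $|\theta^\varepsilon(t'')-\bar\theta|\le\mu_1$. The event of a regular escape is $\bar\Gamma^\varepsilon$.

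To define the cost, restart the state at date $n$ with beliefs frozen at $x$. That is, set $\tilde y_0=y_0$ and $\tilde y_{j+1}=A(x)\tilde y_j+\Sigma(x)W_{n+j+1}$, and put

$$Z_m(x,n)=\frac1m\sum_{j=0}^{m-1}\Psi(x,\tilde y_j,W_{n+j+1}),\qquad H_m(x,\alpha)=\frac1m\log Ee^{m\langle\alpha,Z_m(x,0)\rangle}.$$

The block average $Z_m(x,n)$ depends only on $W_{n+1},\dots,W_{n+m}$. Define

$$H=\limsup_{m\to\infty}H_m,\qquad L(x,\beta)=\sup_\alpha\,[\langle\alpha,\beta\rangle-H(x,\alpha)],\qquad I_T(\varphi)=\int_0^TL(\varphi,\dot\varphi)\,dt,$$

with $I_T(\varphi)=\infty$ unless $\varphi$ is absolutely continuous. Taking $\alpha=0$ shows that $L\ge0$. These are Williams's functions, except that he takes $H$ to be a limit and writes $L$ in terms of the perturbation $\beta-\bar\Psi(x)$. His control problem is

$$\bar S=\inf\{I_T(\varphi):\ 0<T\le\bar T,\ \varphi(0)=\bar\theta,\ \varphi(T)\in\partial G\}.\tag{3}$$

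I continue solutions $(T,\varphi)$ of (3) beyond $T$ by the mean dynamics.

Let $\bar S^+$ be the value of (3) with the terminal condition $\varphi(T)\notin G$. Let $V$ and $V^+$ be the versions of $\bar S$ and $\bar S^+$ that allow every finite $T$. Let $V^-$ be the limit as $r\downarrow0$ of the version of $V$ that allows $|\varphi(0)-\bar\theta|\le r$. Then

$$\bar S\le\bar S^+,\qquad V^-\le V\le V^+ .$$

The continuity conditions below ask for equality here.

### 3.2. The Main Result

**THEOREM 3.1.** *Let Assumption 2.1 hold, and let $p^\varepsilon=P(\theta^\varepsilon(t)\notin G\text{ for some }t\le\bar T)$. All limits are as $\varepsilon\to0$.*

*1. If the shocks are bounded or Assumption 2.2 holds, then $\limsup\varepsilon\log p^\varepsilon\le-\bar S$.*

*2. If the shocks are bounded, then $\liminf\varepsilon\log p^\varepsilon\ge-\bar S^+$. Hence $\varepsilon\log p^\varepsilon\to-\bar S$ when $\bar S^+=\bar S$.*

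*3. If the shocks are bounded, then $P(\tau^\varepsilon>e^{c/\varepsilon})\to1$ for $c<V^-$, and $P(\tau^\varepsilon<e^{c/\varepsilon})\to1$ for $c>V^+$. All limit points of $\varepsilon\log E\tau^\varepsilon$ lie in $[V^-,V^+]$. Hence when $V^-=V^+<\infty$, for every $\delta>0$,*
$$P\big(e^{(V-\delta)/\varepsilon}<\tau^\varepsilon<e^{(V+\delta)/\varepsilon}\big)\to1,\qquad\varepsilon\log E\tau^\varepsilon\to V.$$

*4. If the shocks are bounded and $\bar S^+=\bar S<\infty$, then (3) has a solution. For $\delta>0$, let $N_\delta$ be the event that some solution $(T,\varphi)$ satisfies*
$$|\theta^\varepsilon(\tau^\varepsilon)-\varphi(T)|<\delta\quad\text{and}\quad|\theta^\varepsilon(t)-\varphi(t)|<\delta\ \text{ for all }t\le\tau^\varepsilon.$$
*Then $P(N_\delta\mid\Gamma^\varepsilon)\to1$ and $P(N_\delta\mid\bar\Gamma^\varepsilon)\to1$.*

*Proof.* See Appendix A.4. ∎

The inequalities in parts 1–3 need no continuity condition on the cost, and the conditions for equality are often easy to meet. If $G$ is a ball about $\bar\theta$, then $\bar S$ and $V$ are monotone in its radius, so $\bar S^+=\bar S$ and $V^+=V$ for all but countably many radii. Also, $V^-=V$ whenever $L$ is bounded near $(\bar\theta,0)$, because a straight path then reaches any point at distance $r$ from $\bar\theta$ at cost $O(r)$.

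### 3.3. The Estimates Behind the Theorem

I first localize. Take a compact neighborhood $G_1\subset\mathcal T$ of $G$. Multiply $A,\Sigma,\Psi$ by a Lipschitz function with values in $[0,1]$ and compact support in $\mathcal T$, equal to one near all mean trajectories of duration $\bar T$ that start in $G_1$. The coefficients are now bounded and Lipschitz on $\mathbb R^d$, with spectral radii uniformly below one.

This does not change the process before it leaves $G_1$. Nor does it change $\bar S,\bar S^+,V$ or $V^\pm$, since admissible paths can be stopped before they leave $G_1$. The lemmas concern this localized model, and $C$ denotes constants that depend only on it.

**LEMMA 3.1.** *There are $\rho\in(0,1)$ and $\delta_0>0$ with the following property. Put $u_n=1+\sum_{k\ge1}\rho^{|n-k|}|W_k|$, and let $y$ solve (1) for any sequence of beliefs whose steps, up to the last belief involved, are at most $\delta_0$. Then $|\Psi_n|\le Cu_n^2$. If $|\theta_{n+j}-x|\le r$ for $0\le j<m$, then*

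$$\Big|\frac1m\sum_{j=0}^{m-1}\Psi_{n+j}-Z_m(x,n)\Big|\le C\Big(\frac{u_n^2}m+r\max_{0\le j<m}u_{n+j}^2\Big).\tag{4}$$

With bounded shocks $u_n$ is bounded, and the right side of (4) is at most $C(1/m+r)$. Induction on $n$ then gives a constant $K$ such that $|\Psi_n|\le K$ for all $n$ whenever $\varepsilon\le\delta_0/K$. Thus $\theta^\varepsilon$ is $K$-Lipschitz, and likewise $|Z_m|\le K$. Applied to constant beliefs, (4) also supplies the needed properties of the cost.

**LEMMA 3.2.** *With bounded shocks, for all $m,x,x',\alpha$,*

$$|H(x',\alpha)-H_m(x,\alpha)|\le C|\alpha|\,(1/m+|x-x'|).\tag{5}$$

*Paths of finite cost are $K$-Lipschitz, paths of zero cost are exactly the solutions of the mean dynamics, and $I_T$ is lower semicontinuous.*

The last two lemmas bound the probability of following a given path. Fix $p\in(1,\kappa)$, or $p=2$ for bounded shocks, and let

$$\Omega(M,T)=\Big\{\varepsilon\sum_{0\le n\le T/\varepsilon}(u_n+|\Psi_n|^p)\le M\Big\}.$$

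With bounded shocks this event is certain for large $M$.

**LEMMA 3.3.** *(a) Suppose the shocks are bounded or have exponential tails. Let $\varphi$ be absolutely continuous, $c<I_T(\varphi)$ and $M<\infty$. Then for some $r>0$ and all small $\varepsilon$,*
$$P\big(\|\theta^\varepsilon-\varphi\|_T<r,\ \Omega(M,T)\big)\le e^{-c/\varepsilon}.$$

*(b) Suppose the shocks are bounded. Let $\mathcal C$ be a closed set of paths on $[0,T]$ that start in $G_1$, and let $c<\inf_{\mathcal C}I_T$. Then for all small $\varepsilon$ and all $n$,*
$$P\big(\theta^\varepsilon(n\varepsilon+\cdot)\in\mathcal C\mid\mathcal F_n\big)\le e^{-c/\varepsilon}.$$

**LEMMA 3.4.** *Suppose the shocks are bounded. Let $I_T(\varphi)<c$ and $\delta>0$. Then for some $r>0$, all small $\varepsilon$ and all $n$,*
$$P\big(\|\theta^\varepsilon(n\varepsilon+\cdot)-\varphi\|_T<\delta\mid\mathcal F_n\big)\ge e^{-c/\varepsilon}\quad\text{on }\{|\theta_n-\varphi(0)|\le r\}.$$

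## 4. EXAMPLES

These examples explain the hypotheses of Theorem 3.1 and play no part in its proof. In Sections 4.1 and 4.2 the agent estimates a mean by $\gamma_{n+1}=\gamma_n+\varepsilon(z_{n+1}-\gamma_n)$ with $\gamma_0=0$, and the shocks are $\pm1$ with equal probability.

### 4.1. Learning a Mean

Williams's continuity condition lets the path in (3) end within $\delta$ of $\partial G$, and requires the value to tend to $\bar S$ as $\delta\to0$. With bounded shocks this always holds. Indeed, by Lemma 3.2, nearly optimal paths of bounded cost have a limit point that reaches $\partial G$ at no greater cost.

Let $z_{n+1}=W_{n+1}$. Then $L(\gamma,\beta)=\ell(\beta+\gamma)$, where
$$\ell(v)=\tfrac{1+v}2\log(1+v)+\tfrac{1-v}2\log(1-v)$$
on $[-1,1]$, and $\ell=\infty$ elsewhere.

*The horizon.* Take $G=[-\frac12,\frac12]$. If $\bar T=\log2$, only $v\equiv\pm1$ reaches the boundary, so $\bar S=(\log2)^2>0.48$. If $\bar T=\log3$, the choice $v\equiv\frac34$ gives $\bar S<0.35$. Since $\tau^\varepsilon$ does not depend on $\bar T$, part 3 cannot hold with $\bar S$ in place of $V$. The gap persists for slightly smaller intervals, including ones where $\bar S^+=\bar S$ at both horizons.

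*Uniqueness.* The two ends of $G$ are equally likely exits. So part 4 cannot hold for a single minimizer chosen in advance.

*The boundary.* Use least squares, so that $\theta=(\gamma,R)$ and $R_n\equiv1$. Let $G$ be $[-2,2]\times[\frac12,\frac32]$ minus the open disc of radius $\frac18$ about $(\frac12,\frac98)$. The point $(\frac12,1)$ is on $\partial G$, so $\bar S<\infty$ for $\bar T=\log3$. But $|\gamma_n|\le1$, so beliefs never leave $G$. Part 2 therefore fails under the original continuity condition.

### 4.2. Belief-Dependent Volatility

*Lipschitz coefficients.* Let $z_{n+1}=|\gamma_n|^{1/2}W_{n+1}$. Beliefs stay at zero forever. Yet the path $(1-e^{-t/2})^2$ leaves $[-\frac12,\frac12]$ at a cost of $\log2$ per unit of time. Continuous coefficients are thus not enough for part 2.

*The initial belief.* Let $z_{n+1}=\gamma_n-\gamma_n^3+(1+\gamma_n)W_{n+1}-W_n$, with $W_n$ carried in the state, and let $G=[-\frac13,\frac13]$. The differences $W_{n+1}-W_n$ telescope, so $H=\log\cosh(\alpha\gamma)-\alpha\gamma^3$. Paths of finite cost satisfy $|\dot\gamma+\gamma^3|\le|\gamma|$ and cannot leave zero. Hence $V=V^+=\infty$.

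Nevertheless the escape time has a finite exponent. Put $g_n=\gamma_n-\varepsilon W_n$, so that $g_{n+1}=g_n+\varepsilon\gamma_n(W_{n+1}-\gamma_n^2)$. Put $\Phi_n=\exp(3g_n^2/\varepsilon)$, $s=6g_n\gamma_n$ and $\nu=\tau^\varepsilon/\varepsilon$. For $n<\nu$ and small $\varepsilon$ we have $|s|\le1$ and $\log\cosh s\ge s^2/3$, so

$$\log E[\Phi_{n+1}/\Phi_n\mid\mathcal F_n]\ge\tfrac13s^2-s\gamma_n^2+2\varepsilon\gamma_n^2=\gamma_n^2\,[6g_n(g_n-\varepsilon W_n)+2\varepsilon]\ge\varepsilon\gamma_n^2 .$$

Since $1\le\Phi_n\le e^{1/\varepsilon}$ for $n\le\nu$, summing gives $E\sum_{n<\nu}\gamma_n^2\le e^{1/\varepsilon}/\varepsilon$. Also $E[\gamma_{n+1}^2\mid\mathcal F_n]\ge\frac49\varepsilon^2$ for $n<\nu$, whence $\frac49\varepsilon^2E\nu\le e^{1/\varepsilon}/\varepsilon+1$. Thus $\limsup\varepsilon\log E\tau^\varepsilon\le1$, and $V^-$ cannot be replaced by $V$ in part 3.

### 4.3. Gaussian Regressors

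A product of Gaussian shocks violates the requirement $\kappa>1$, contrary to the verification in Williams's Appendix A.4, and part 1 can then fail. Let $\Psi=w_1(w_2-\gamma w_1)$, where the shock $(w_1,w_2)$ is standard normal, and let $G=[-2,2]$. Where it is finite, $H(\gamma,\alpha)=-\frac12\log(1+2\alpha\gamma-\alpha^2)$. So $H(\gamma,2\gamma)=0$, which gives $L(\gamma,\beta)\ge2\gamma\beta$ and $\bar S\ge4$. But beliefs escape in one step if both shocks exceed $\sqrt{2/\varepsilon}$, and this has probability $e^{-(2+o(1))/\varepsilon}$.

### 4.4. Relation to the Literature

The closest earlier results are those of Freidlin (1978) for exogenous noise and Dupuis (1988) for noise that depends on the iterate. Veretennikov (2005) treats fully coupled diffusions. Kifer (2009) proves path and exit estimates for fully coupled hyperbolic and Markov systems. Hult, Lindhe, Nyquist, and Wu (2025) treat decreasing gains by weak convergence methods, assuming transition densities. Their lower bound approximates the path by polygons, constructs nearly optimal kernels, and uses local ergodicity.

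These works cover many systems outside (1), and the present proof is shorter because it exploits (1). It needs no spectral or ergodic theory for tilted chains, no differentiability of $H$, and no continuity of $L$. The cost of a path is never compared with that of a smoother path. The error in (5) is proportional to $|\alpha|$, so it becomes a small error in velocity, which Gronwall's inequality absorbs.

The individual devices are borrowed. Freezing on blocks goes back to Khasminskii (1968), and freezing along the target path to Freidlin (1978). Stability under slow variation is as in Desoer (1970), and averaging over block offsets is as in Hoeffding (1963). The lower bound combines Cramér's tilt, the standard entropy inequality, and a norm penalty in the manner of Brøndsted and Rockafellar (1965). Dupuis and Ellis (1997, Chapter 6) also trade a change of state for a change of velocity. That long excursions are costly, and that escape comes from repeated attempts, are ideas of Freidlin and Wentzell (1998, Chapter 4). I use the familiar last-visit decomposition in place of their embedded Markov chain.

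## 5. CONCLUSION

In a stable linear learning model with Lipschitz coefficients, a long block of updates hardly depends on the state at its start. This fact yields Williams's upper bound under his tail conditions. For bounded shocks it also yields the escape probability, time, and paths, once their statements are corrected.

## APPENDIX A

### A.1. BLOCKS AND COSTS

*Proof (Lemma 3.1).* The matrices $A(x)$ form a compact set with spectral radii below one. Cauchy's formula for $A(x)^k$, on a circle of radius less than one, gives a $k$ with $\|A(x)^k\|\le\frac14$ for all $x$. For small $\delta_0$, any product of $k$ consecutive matrices $A(\theta_i)$ then has norm at most $\frac12$. So any product of $j$ consecutive ones has norm at most $C\rho^{2j}$, for some $\rho<1$. The same holds for $A(x)^j$.

Solving (1) shows that $|y_{n+j}|$, $|\tilde y_j|$ and $|W_{n+j+1}|$ are at most $Cu_{n+j}$. In particular $|\Psi_n|\le Cu_n^2$.

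Let $U=\max_{j<m}u_{n+j}$ and $e_j=y_{n+j}-\tilde y_j$. Then $|e_0|\le Cu_n$ and $|e_{j+1}-A(x)e_j|\le CrU$, so $|e_j|\le C(\rho^{2j}u_n+rU)$. Since $\Psi$ is quadratic and $u_{n+j}\le\rho^{-j}u_n$, the $j$th terms of the two averages in (4) differ by at most
$$Cu_{n+j}|e_j|+CrU^2\le C(\rho^ju_n^2+rU^2).$$
Averaging over $j$ gives (4). ∎

The next two proofs use two standard facts. The first is that for absolutely continuous $\varphi$,

$$I_T(\varphi)=\sup_{\alpha(\cdot)}\int_0^T[\langle\alpha,\dot\varphi\rangle-H(\varphi,\alpha)]\,dt.\tag{A.1}$$

The supremum is over bounded measurable functions, and may be restricted to those with a nonnegative integrand. To see this, choose $\alpha(t)$ nearly optimal at each $t$, reset it to zero where it is large or the integrand is negative, and use monotone convergence. If $H$ is finite, it is convex and hence continuous in $\alpha$, so one can choose the first suitable point in a list of $\mathbb Q^d$. Otherwise use von Neumann's selection theorem: a Borel subset of $[0,T]\times\mathbb R^d$ with a nonempty section at each $t$ contains the graph of a Lebesgue measurable function.

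The second fact is that if $\psi\to\varphi$ uniformly with $\dot\psi$ bounded in $L^p$, then for bounded measurable $\alpha$,

$$\int\langle\alpha,\dot\psi\rangle\,dt\to\int\langle\alpha,\dot\varphi\rangle\,dt.\tag{A.2}$$

This is immediate for step functions $\alpha$, and follows in general by approximation and Hölder's inequality.

*Proof (Lemma 3.2).* Hold beliefs at $x'$, and apply (4) to the $k=\lfloor N/m\rfloor$ complete blocks in $N$ periods:

$$\Big|NZ_N(x',0)-m\sum_{i<k}Z_m(x,im)\Big|\le CN(1/m+|x-x'|)+Km.$$

The summands are i.i.d. So $|NH_N(x',\alpha)-kmH_m(x,\alpha)|$ is at most $|\alpha|$ times the right side. Dividing by $N$ and letting $N\to\infty$ gives (5). In particular $H_m\to H$, and $H$ is Lipschitz in $x$ with constant $C|\alpha|$.

Since $|H|\le K|\alpha|$, we have $L(x,\beta)=\infty$ for $|\beta|>K$. On $K$-Lipschitz paths each integral in (A.1) is continuous, by (A.2). So $I_T$ is lower semicontinuous.

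The frozen state converges in law to its stationary distribution, so $EZ_m(x,0)\to\bar\Psi(x)$. Jensen's inequality gives $H(x,\alpha)\ge\langle\alpha,\bar\Psi(x)\rangle$, that is, $L(x,\bar\Psi(x))=0$. Conversely, if $L(x,\beta)=0$, then $\langle\alpha,\beta\rangle\le H_m(x,\alpha)+C|\alpha|/m$ for all $\alpha$. Letting $\alpha\to0$ along each ray gives $|\beta-EZ_m(x,0)|\le C/m$. Hence $\beta=\bar\Psi(x)$. ∎

### A.2. THE UPPER BOUND

*Proof (Lemma 3.3).* By (A.1), choose $\alpha$ with a nonnegative integrand whose integral exceeds $c+3\eta$, for some $\eta>0$. Put $\Lambda_m(t)=H_m(\varphi(t),\alpha(t))$. For almost every $t$, this sequence is bounded below by Jensen's inequality, and its upper limit is finite because the integrand is nonnegative.

Reset $\alpha(t)$ to zero unless $t\le T':=T-1/a$, $|\alpha(t)|\le a$ and $\sup_{m\ge a}|\Lambda_m(t)|\le a$. For large $a$ the integral still exceeds $c+3\eta$. By Fatou's lemma, for all large $m$,

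$$\int_0^{T'}[\langle\alpha,\dot\varphi\rangle-\Lambda_m]\,dt>c+3\eta.\tag{A.3}$$

With $n(t)=\lfloor t/\varepsilon\rfloor$, define
$$X(t)=\langle\alpha(t),Z_m(\varphi(t),n(t))\rangle-\Lambda_m(t),\qquad Y=\int_0^{T'}X(t)^+\,dt,$$
and set $X(t)=0$ for $t>T'$. I show that $Y$ is rarely large, but is large on the event in (a).

Since $Ee^{mX(t)}=1$, we have $Ee^{mX(t)^+}\le2$. Now $Y/\varepsilon$ is the average over $s\in[0,m\varepsilon)$ of $\sum_{k\ge0}mX(s+km\varepsilon)^+$. For each $s$ the terms involve disjoint blocks of shocks, so they are independent. Jensen's inequality gives $Ee^{Y/\varepsilon}\le2^{T/(m\varepsilon)+1}$. Hence for large $m$ and small $\varepsilon$,

$$P(Y\ge c+\eta)\le e^{-c/\varepsilon}.\tag{A.4}$$

Next suppose that $\|\theta^\varepsilon-\varphi\|_T<r$ and that $\Omega(M,T)$ occurs. On $[0,T']$ let $\psi(t)=\frac1m\sum_{j<m}\theta^\varepsilon(t+j\varepsilon)$. For small $\varepsilon$ we have $\dot\psi(t)=\frac1m\sum_{j<m}\Psi_{n(t)+j}$ and $\int|\dot\psi|^p\le M$. Moreover $\psi(t)$ and all $\theta_{n(t)+j}$ with $j<m$ are within $2r$ of $\varphi(t)$, and belief steps are at most $\varepsilon^{1-1/p}M^{1/p}\le\delta_0$.

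The set $D=\{t\le T':u_{n(t)}>m^{1/4}\}$ has measure at most $Mm^{-1/4}$. Discard $D$ from the integral defining $Y$, and apply (4) elsewhere, using $u_{n+j}\le\rho^{-j}u_n$:

$$Y\ge\int_0^{T'}[\langle\alpha,\dot\psi\rangle-\Lambda_m]\,dt-a\int_D(|\dot\psi|+1)\,dt-CaT\big(m^{-1/2}+r\rho^{-2m}m^{1/2}\big).$$

By Hölder's inequality, the integral over $D$ is at most $M^{1/p}|D|^{1-1/p}+|D|$. First fix $m$ so large that the errors not involving $r$ total less than $\eta$. Then, by (A.2), fix $r$ so small that the remaining error plus $|\int\langle\alpha,\dot\psi-\dot\varphi\rangle|$ is less than $\eta$. Now (A.3) gives $Y>c+\eta$, and (A.4) proves (a).

With bounded shocks the same argument applies from any date $n$, with the same constants. The shifted event $\Omega(M,T)$ is certain, and the shifted $Y$ is independent of $\mathcal F_n$. To prove (b), take $c'\in(c,\inf_{\mathcal C}I_T)$. The $K$-Lipschitz members of $\mathcal C$ form a compact set. Cover it by finitely many of the neighborhoods that (a) provides for $c'$, and add their probabilities. ∎

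### A.3. THE LOWER BOUND

*Proof (Lemma 3.4).* Count dates from $n$, and continue $\varphi$ beyond $T$ at zero cost. Let $m=\lceil\varepsilon^{-1/2}\rceil$, $h=m\varepsilon$ and $x_k=\varphi(kh)$. For $0\le k<T/h$, put $Z_k=Z_m(x_k,km)$, and let $\beta_k$ and $c_k$ be the averages of $\dot\varphi$ and $L(\varphi,\dot\varphi)$ over $[kh,(k+1)h]$.

Average the inequality $\langle\alpha,\dot\varphi\rangle-H(\varphi,\alpha)\le L(\varphi,\dot\varphi)$ over this interval, and use (5). With $\eta=C(1/m+Kh)=O(\sqrt\varepsilon)$, the result is

$$f_k(\alpha):=\langle\alpha,\beta_k\rangle-H_m(x_k,\alpha)-2\eta|\alpha|\le c_k-\eta|\alpha|\quad\text{for all }\alpha.$$

So $f_k$ has a maximizer $\alpha_k$. The function $H_m(x_k,\cdot)$ is smooth because $Z_k$ is bounded. Let $b_k$ be its gradient at $\alpha_k$. The first order conditions give
$$|\beta_k-b_k|\le2\eta,\qquad\langle\alpha_k,\beta_k-b_k\rangle=2\eta|\alpha_k|.$$

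Define a probability $Q$ by
$$\frac{dQ}{dP}=\prod_k\exp\big(m[\langle\alpha_k,Z_k\rangle-H_m(x_k,\alpha_k)]\big).$$
Under $Q$ the $Z_k$ are independent with means $b_k$, and
$$E_Q\log\frac{dQ}{dP}=m\sum_kf_k(\alpha_k)\le m\sum_kc_k=I_T(\varphi)/\varepsilon.$$

Let $F$ be the event that $|h\sum_{i<k}(Z_i-b_i)|\le\varepsilon^{1/8}$ for all $k\le\lceil T/h\rceil$. The total variance is $O(\sqrt\varepsilon)$, so Kolmogorov's inequality gives $Q(F)\to1$. Jensen's inequality, on $F$ and on its complement, gives
$$E_Q\log\frac{dQ}{dP}\ge-Q(F)\log P(F)-\log2 .$$
Therefore $P(F)\ge e^{-c/\varepsilon}$ for small $\varepsilon$. The event $F$ is independent of the past.

Finally let $d_k=|\theta_{km}-x_k|$. Beliefs in block $k$ are within $d_k+Kh$ of $x_k$, so (4) gives
$$|\theta_{(k+1)m}-\theta_{km}-hZ_k|\le Ch(d_k+\sqrt\varepsilon).$$
Also $|x_{k+1}-x_k-hb_k|\le2h\eta$. Summing shows that on $F$,
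$$d_k\le d_0+o(1)+Ch\sum_{i<k}d_i .$$
Gronwall's inequality gives $d_k\le e^{C(T+1)}(d_0+o(1))$. Both paths are $K$-Lipschitz, so $r=\frac12\delta e^{-C(T+1)}$ has the required property. ∎

### A.4. PROOF OF THEOREM 3.1

**Part 1.** Fix $c<\bar S$. I first check that $P(\Omega(M,\bar T)^c)\le e^{-c/\varepsilon}$ for large $M$. Only unbounded shocks need an argument, and for them I use the original process. Let $N=\lfloor\bar T/\varepsilon\rfloor+1$.

Assumption 2.2 bounds $E[e^{|\Psi_n|^p}\mid\theta_0,\dots,\theta_n]$ by a constant, and $\Psi_n$ is a function of $\theta_n$ and $\theta_{n+1}$. So $E\exp\sum_{n<N}|\Psi_n|^p\le e^{O(N)}$. Next, $\sum_{n<N}u_n=N+\sum_kw_k|W_k|$, where $0\le w_k\le w:=2/(1-\rho)$ and $\sum_kw_k\le wN$. Independence and Jensen's inequality give
$$E\exp\Big(\frac\lambda w\sum_kw_k|W_k|\Big)\le\big(Ee^{\lambda|W_1|}\big)^N.$$
Markov's inequality now gives the claim.

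On $\Omega(M,\bar T)$, a path that leaves $G$ belongs to the compact set
$$\Big\{\varphi:\ \varphi(0)=\bar\theta,\ \int_0^{\bar T}|\dot\varphi|^p\,dt\le M,\ \varphi\text{ meets }\partial G\Big\}.$$
For each member $\varphi$, let $T$ be its first time on $\partial G$. Then $I_T(\varphi)>c$, and Lemma 3.3(a) provides a neighborhood $\{\|\cdot-\varphi\|_T<r\}$. For small $r$ its paths stay in $G_1$ up to $T$, so localization has no effect on it. Finitely many such neighborhoods cover the set. Hence $p^\varepsilon=O(e^{-c/\varepsilon})$.

**Part 2.** I prove the stronger bound

$$\liminf\varepsilon\log P(\bar\Gamma^\varepsilon)\ge-\bar S^+.\tag{A.5}$$

Given $c>\bar S^+$, take a path $\varphi$ in $G_1$ from $\bar\theta$ to a point outside $G$, with duration at most $\bar T$ and cost less than $c$. Delete the part before its last visit to $\bar\theta$, and continue it to time $\bar T$ by the mean dynamics. By uniqueness of their solutions, $\varphi(t)\ne\bar\theta$ for all $t>0$.

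Choose $\mu_2$ so that $G$ contains the $\mu_2$-ball about $\bar\theta$, and choose $t_0>0$ so that $\|\varphi-\bar\theta\|_{t_0}\le\mu_2/2$. Put $\mu_1=\frac12\min_{[t_0,\bar T]}|\varphi-\bar\theta|$. For small $\delta<\mu_1$ and small $\varepsilon$, the event $\|\theta^\varepsilon-\varphi\|_{\bar T}<\delta$ forces an escape that is regular with these radii. Localization has no effect on this event, so Lemma 3.4 gives (A.5).

**Part 3.** For $r>0$, let $\mathcal D_T$ be the closed set of paths on $[0,T]$ that stay in $G_1$ at distance at least $r/2$ from $\bar\theta$. Then

$$\inf_{\mathcal D_T}I_T\to\infty\quad\text{as }T\to\infty.\tag{A.6}$$

Otherwise this nondecreasing quantity is bounded. Cutting paths of duration $k^2$ into $k$ pieces then gives members of $\mathcal D_k$ with cost $O(1/k)$. By the Arzelà–Ascoli theorem and Lemma 3.2, a subsequence converges to a solution of the mean dynamics that stays in $G_1$ and away from $\bar\theta$ forever. This contradicts Assumption 2.1.

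*Lower bound on the time.* Let $c<c'<V^-$. Choose a closed $r$-ball about $\bar\theta$, inside the interior of $G$, from which the infimal cost of reaching $\partial G$ exceeds $c'$. Choose $T$ so that the infimum in (A.6) exceeds $c'$.

Suppose $\tau^\varepsilon\le t$, and let $n$ be the last date before the escape at which beliefs are in the ball. Between times $n\varepsilon$ and $\tau^\varepsilon$, their distance from $\bar\theta$ is at least $r-K\varepsilon\ge r/2$. So on $[0,T]$, the path $\theta^\varepsilon(n\varepsilon+\cdot)$ starts in the ball and either meets $\partial G$ or lies in $\mathcal D_T$. Such paths form a closed set whose infimal cost exceeds $c'$. Lemma 3.3(b), summed over the possible dates $n$, gives
$$P(\tau^\varepsilon\le t)\le(t/\varepsilon)\,e^{-c'/\varepsilon}.$$
Taking $t=e^{c/\varepsilon}$ shows that $P(\tau^\varepsilon>e^{c/\varepsilon})\to1$. Hence $\liminf\varepsilon\log E\tau^\varepsilon\ge c$.

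*Upper bound on the time.* Let $V^+<c'<c$. Take a path from $\bar\theta$ to a point outside $G$, with some duration $T_1$ and cost less than $c'$. By Lemma 3.4 there is an $r$ such that, from the $r$-ball about $\bar\theta$, beliefs leave $G$ within time $T_1$ with conditional probability at least $e^{-c'/\varepsilon}$.

For this $r$, choose $T$ so that the infimum in (A.6) exceeds one. By Lemma 3.3(b), from any date before the escape, some iterate within time $T+1$ lies in the ball or outside $G$, with conditional probability at least $\frac12$. Condition on the first such iterate. It follows that each successive period of length $T+T_1+2$ brings an escape with conditional probability at least $\frac12e^{-c'/\varepsilon}$. Thus
$$E\tau^\varepsilon\le2(T+T_1+2)\,e^{c'/\varepsilon}.$$
This bounds the mean, and Markov's inequality gives $P(\tau^\varepsilon<e^{c/\varepsilon})\to1$.

**Part 4.** Let $\mathcal P$ be the compact set of pairs $(T,\varphi)$ where $T\le\bar T$, the path $\varphi$ is $K$-Lipschitz on $[0,\bar T]$, $\varphi(0)=\bar\theta$ and $\varphi(T)\in\partial G$. Use the distance $|T-T'|+\|\varphi-\varphi'\|_{\bar T}$.

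By Lemma 3.2, $I_{\bar T}$ has minimum $\bar S$ on $\mathcal P$. Let $\mathcal M$ be the set where it is attained. A member of $\mathcal M$ has already spent $\bar S$ when it first meets $\partial G$, so it follows the mean dynamics from then on. It is therefore a continued solution of (3), in the original model as well as the localized one.

Fix $\eta>0$. The pairs at distance at least $\eta$ from $\mathcal M$ form a compact set, so their paths form a compact set $\mathcal C$ with $\inf_{\mathcal C}I_{\bar T}>\bar S$. By Lemma 3.3(b), (A.5) and $\bar S^+=\bar S$,
$$\frac{P(\theta^\varepsilon\in\mathcal C)}{P(\Gamma^\varepsilon)}\le\frac{P(\theta^\varepsilon\in\mathcal C)}{P(\bar\Gamma^\varepsilon)}\to0 .$$

On $\Gamma^\varepsilon$ there is an $s\in[\tau^\varepsilon-\varepsilon,\tau^\varepsilon]$ with $(s,\theta^\varepsilon)\in\mathcal P$. Unless $\theta^\varepsilon\in\mathcal C$, this pair is within $\eta$ of some $(T,\varphi)\in\mathcal M$. Then $\|\theta^\varepsilon-\varphi\|_{\bar T}<\eta$ and $|\theta^\varepsilon(\tau^\varepsilon)-\varphi(T)|\le\eta+K(\eta+\varepsilon)$. For small $\eta$ and $\varepsilon$ this implies $N_\delta$, which proves both limits. ∎

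## References

[1] Brøndsted, Arne and R. Tyrrell Rockafellar (1965) "On the Subdifferentiability of Convex Functions," *Proceedings of the American Mathematical Society*, 16: 605-611.

[2] Cho, In-Koo, Noah Williams, and Thomas J. Sargent (2002) "Escaping Nash Inflation," *Review of Economic Studies*, 69: 1-40.

[3] Dembo, Amir and Ofer Zeitouni (1998) *Large Deviations Techniques and Applications*, 2nd edition, Springer.

[4] Desoer, Charles A. (1970) "Slowly Varying Discrete System $x_{i+1}=A_ix_i$," *Electronics Letters*, 6: 339-340.

[5] Dupuis, Paul (1988) "Large Deviations Analysis of Some Recursive Algorithms with State Dependent Noise," *Annals of Probability*, 16: 1509-1536.

[6] Dupuis, Paul and Richard S. Ellis (1997) *A Weak Convergence Approach to the Theory of Large Deviations*, Wiley.

[7] Dupuis, Paul and Harold J. Kushner (1989) "Stochastic Approximation and Large Deviations: Upper Bounds and w.p.1 Convergence," *SIAM Journal on Control and Optimization*, 27: 1108-1135.

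[8] Freidlin, Mark I. (1978) "The Averaging Principle and Theorems on Large Deviations," *Russian Mathematical Surveys*, 33(5): 117-176.

[9] Freidlin, Mark I. and Alexander D. Wentzell (1998) *Random Perturbations of Dynamical Systems*, 2nd edition, Springer.

[10] Hoeffding, Wassily (1963) "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58: 13-30.

[11] Hult, Henrik, Adam Lindhe, Pierre Nyquist, and Guo-Jhen Wu (2025) "A Weak Convergence Approach to Large Deviations for Stochastic Approximations," arXiv:2502.02529.

[12] Khasminskii, Rafail Z. (1968) "On the Principle of Averaging the Itô's Stochastic Differential Equations," *Kybernetika*, 4: 260-279.

[13] Kifer, Yuri (2009) "Large Deviations and Adiabatic Transitions for Dynamical Systems and Markov Processes in Fully Coupled Averaging," *Memoirs of the American Mathematical Society*, 201(944); arXiv:0710.2405.

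[14] Kushner, Harold J. and G. George Yin (1997) *Stochastic Approximation Algorithms and Applications*, Springer.

[15] Sargent, Thomas J. (1999) *The Conquest of American Inflation*, Princeton University Press.

[16] Veretennikov, Alexander Yu. (2005) "On Large Deviations in the Averaging Principle for SDE's with a 'Full Dependence', Correction," arXiv:math/0502098.

[17] Williams, Noah (2018) "Escape Dynamics in Learning Models," working paper, University of Wisconsin - Madison, revised January 5, 2018. Published in *Review of Economic Studies*, 86 (2019): 882-912. All numbering and comments here refer to the working paper.
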